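# Minimax Regret of Age of Information Bandits under Drifting Channels with Outages

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to universal constants, the minimax Age of Information (AoI) regret of scheduling $M$ sources over $K$ shared channels for $T$ slots, when the unknown service rates have total variation at most $V$. Earlier bounds differ by logarithmic factors and require every channel to be uniformly reliable. We require only that the currently best channel have rate at least $p$, and we allow any floor $q\in[0,p]$ for the others. Suppose that $p\le 1/2$, $T\ge M/p$ and $p\le V\le p^2T/K$. The minimax regret is then of order $M^2p^{-5/3}(KV)^{1/3}T^{2/3}$ if $q=p$, and allowing outages ($q=0$) adds a term of order $MK^2V/p^3$. The general result covers every variation budget and every floor. It is attained by a scheduler that interleaves a bandit learner with a credit-based channel search. In contrast, REXP3 with its standard tuning can have linear AoI regret under outages.

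**Index Terms**—Age of Information, scheduling, multi-armed bandits, non-stationary channel, minimax regret.

## I. INTRODUCTION

A monitor is useful only while its information is recent. The Age of Information (AoI) measures this by the time since the newest delivered packet was generated. Unlike throughput, it depends on how failures are arranged: a run of $r$ failures costs $r$ packets but about $r^2/2$ units of age. A scheduler that learns its channels must therefore control both the number of its mistakes and their clustering.

AoI scheduling with known channel statistics was analyzed in [3]. The bandit formulation for unknown stationary channels was introduced in [4] and extended to several sources in [5]. Abruptly switching channels were treated in [6]. For ordinary rewards, the variation-budget model and the REXP3 algorithm are due to [7]. The effect of the reward variance in that model was studied in [8], [9].

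The closest work is by Wang, Zhang, Cheng, and Zhao [1], who study AoI regret under a variation budget. For one source, and for several sources decoupled from the channels, they give a lower bound $\Omega((KV)^{1/3}T^{2/3})$ and an upper bound $O((K\log K\cdot V)^{1/3}T^{2/3})$. Their extended version [2] includes the number of sources. Its lower bound is $\Omega(M^2(KV)^{1/3}T^{2/3})$, and its upper bound is $O(M(M+\log T))$ times the reward regret of REXP3. Both papers also treat sources tied to their own channels, and [2] treats unknown $V$. We do not consider these two variants.

These results leave a logarithmic gap and do not determine the dependence on the service rates. Their upper bounds also need a positive lower bound on the rate of every channel in every slot, which excludes even one blocked channel. Our contributions address all three points.

- We prove a lower bound that is explicit in $M,K,T,V,p$ and $q$ (Theorem 1). It contains a new term, the cost of searching for a working channel.
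- We give a scheduler that matches this bound up to a universal constant (Theorem 2). For the single-source and decoupled systems of [1], [2], this closes the logarithmic gap. It also extends the $V^{1/3}T^{2/3}$ rate to channels with outages.
- We show that REXP3, tuned as in [1], can have AoI regret $\Omega(T)$ under outages, already with one source and two channels (Theorem 3).

Section II gives the model. Section III proves the matching bounds. Section IV specializes them and compares with REXP3, and Section V concludes.

## II. SYSTEM MODEL

### A. Source Model

There are $M\ge1$ sources and $K\ge2$ channels, and every source always holds a fresh packet. In slot $t$ the scheduler selects one source and one channel $A_t$. It observes only the success indicator $Y_t$. The case $M=1$ is the single-source system of [1], and $M\ge2$ is its decoupled system.

The age of source $m$ starts at $h_m(0)=1$. We set $h_m(t)=1$ if that source delivers in slot $t$, and $h_m(t)=h_m(t-1)+1$ otherwise. Recording ages at the beginning of a slot would only shift the horizon by one.

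### B. Drifting Channel Model

A transmission on channel $k$ in slot $t$ succeeds with probability $\mu_k(t)$, independently of the past. The rates are unknown and fixed in advance. Write $\mu^*(t)=\max_k\mu_k(t)$.

**Assumption 1.** For given $V\ge0$, $0<p\le1$ and $0\le q\le p$,
$$\sum_{t=1}^{T-1}\max_k|\mu_k(t+1)-\mu_k(t)|\le V,$$
and $\mu^*(t)\ge p$ and $\min_k\mu_k(t)\ge q$ for all $t$.

The upper bounds of [1], [2] concern $q=p$.

### C. Performance Metrics

The AoI regret $R^\pi(T)$ is the expectation of $\sum_{t=1}^T\sum_m h_m(t)$ under policy $\pi$, minus its minimum over policies that know all the rates.

We use the coupling of [4], [5]. Let $U_1,\dots,U_T$ be independent and uniform on $[0,1]$, and put
$$Y_t=\mathbb I\{U_t\le\mu_{A_t}(t)\},\qquad Y_t^*=\mathbb I\{U_t\le\mu^*(t)\}.$$
For a set $I$ of slots, let $N(I)=\sum_{t\in I}Y_t$ and $N^*(I)=\sum_{t\in I}Y_t^*$, and define
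$$\delta(I)=(M-N(I))^+-(M-N^*(I))^+\ge0 .$$
Sums over $I$ range over all intervals in $[1,T]$.

By *Max Age* we mean the rule that serves the sources cyclically and advances after each success. It always serves an oldest source. Its optimality is known [2], [3], and we use it in the following form.

**Lemma 1.** *Every policy satisfies $R^\pi(T)\ge\sum_I\mathbb E\,\delta(I)$. Equality holds if it selects sources by Max Age.*

*Proof.* The value $h_m(t)-1$ counts the intervals ending at $t$ in which source $m$ has no delivery. In an interval $I$, at least $(M-N(I))^+$ sources have no delivery, and under Max Age exactly that many have none. The total age is therefore at least $MT+\sum_I(M-N(I))^+$, with equality under Max Age. Since $N\le N^*$, Max Age on a best channel is optimal. Subtracting its total age proves the claim. ∎

### D. Problem Formulation

We seek the smallest worst-case regret under Assumption 1. With $p/0=\infty$, define
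$$\epsilon=\min\Big\{1,\ \max\Big\{\Big(\frac K{pT}\Big)^{1/2},\Big(\frac{KV}{p^2T}\Big)^{1/3}\Big\}\Big\},\qquad x=\frac K{pT}\Big(1+\frac Vp\Big),$$
$$\bar x=\min\{1,x\},\qquad u=\min\Big\{K,\ \frac pq,\ \frac{pT}M,\ \frac KM+x\Big\}.$$
We will show that the minimax regret has order
$$\boxed{\ \Psi=\frac{M^2T}{p}\,(\epsilon+u\bar x).\ }$$

The first term is the cost of distinguishing similar channels. For the second, the budget can hide the working channel about $1+V/p$ times, and each search takes about $K/p$ slots. Thus $\bar x$ represents the fraction of time spent searching.

The definitions give $\epsilon^3\le x$ and $\bar x\le2\epsilon^2$. Moreover,
$$\epsilon<1\quad\Longrightarrow\quad \frac K{pT}\le\epsilon^2,\qquad \frac{KV}{p^2T}\le\epsilon^3,\qquad x\le2\epsilon^2. \tag{1}$$
Throughout, $c$ and $C$ are positive universal constants that may change between occurrences.

## III. SOURCE AND CHANNEL SCHEDULING

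We treat all $M\ge1$ together, beginning with the lower bound.

### A. Lower Bound for AoI Regret

**Theorem 1.** *Let $p\le1/2$ and $T\ge M/p$. For every policy $\pi$, there are rates satisfying Assumption 1 for which $R^\pi(T)\ge c\Psi$.*

We use two random environments. Each divides time into blocks of length $\ell$ and draws an independent, uniformly distributed *special* channel for each block. The first is the classical construction of [7], [10], scaled to rate $p$. The second forces long searches.

*Proof.* It suffices to bound the regret averaged over each environment.

*Step 1: similar channels.* Let $\xi=p\epsilon/6$ and $\ell=\lceil K/(p\epsilon^2)\rceil$. The special channel has rate $p+\xi$, and the others have rate $p$. If $\epsilon^2\le K/(pT)$, there is only one block. Otherwise $\epsilon^3\le KV/(p^2T)$, and the variation is at most $\xi T/\ell\le V$.

Condition on the history before a block, and compare with the law under which all channels have rate $p$ in that block. The Bernoulli divergence satisfies $\mathrm{kl}(p,p+\xi)\le4\xi^2/p$. The chain rule, Pinsker's inequality and Jensen's inequality give, for every slot $t$,
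$$\mathbb P(A_t\text{ is special})\le\frac1K+\sqrt{\frac{2(\ell-1)\xi^2}{pK}}\le\frac34 .$$

When $N^*(I)\le M$ we have $\delta(I)=N^*(I)-N(I)$. Hence
$$\delta(I)\ge\sum_{t\in I}(Y_t^*-Y_t)\,\mathbb I\{N^*(I\setminus\{t\})<M\}.$$
For $|I|\le m_0:=\lceil M/(16p)\rceil$, Markov's inequality gives $\mathbb P(N^*(I\setminus\{t\})\ge M)\le1/8$. The variable $U_t$ is independent of the triple formed by the environment, $A_t$ and $N^*(I\setminus\{t\})$. Therefore
$$\mathbb E\,\delta(I)\ge|I|\,\xi\,(1/4-1/8).$$
There are at least $T/2$ intervals of each length up to $m_0$. By Lemma 1, the average regret is at least $c\xi Tm_0^2\ge cM^2T\epsilon/p$.

*Step 2: a hidden working channel.* If $u\le10^4$, Step 1 suffices because $\bar x\le2\epsilon$. Assume $u>10^4$.

Give the special channel rate $p$ and the others rate $q$, and let $\ell=\lceil2K/(px)\rceil$. There are at most $\lceil(1+V/p)/2\rceil-1\le V/p$ changes, so Assumption 1 holds.

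Call slot $t$ a *hit* if $A_t$ is special and $q<U_t\le p$. Up to the first hit of a block, the policy acts as it would if all rates in that block were $q$. Those actions are independent of the special channel. Hence the first $i$ slots of a block contain a hit with probability at most $ip/K$. The same comparison gives
$$\mathbb P(A_t\text{ is special})\le\frac1K+\frac{(\ell-1)p}K\le\frac1K+\frac2x. \tag{2}$$

Let $m_1=\lfloor Mu/(100p)\rfloor\le T/100$. Consider the intervals $I$ with $m_1/2\le|I|\le m_1$ whose first slot is at most $T/2$ and is among the first $\lceil K/(100p)\rceil$ slots of its block. There are at least $c\bar xTm_1$ of them. Fix one.

- If $x\le K/M$, then $m_1\le K/(50p)$. At most $3K/(100p)$ slots lie between the start of the first block meeting $I$ and the end of $I$. So $I$ contains a hit with probability at most $3/100$.
- If $x>K/M$, then $u\le\min\{K,2x\}$. By (2), the expected number of hits in $I$ is at most $5pm_1/u\le M/20$.

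In both cases, $I$ contains at least $M/4$ hits with probability at most $1/5$. The number of other successes in $I$ has mean at most $qm_1\le M/100$. It therefore reaches $M/4$ with probability at most $1/25$. Thus $\mathbb P(N(I)<M/2)\ge3/4$.

The variable $N^*(I)$ is binomial with mean at least $Mu/400\ge25M$. A Chernoff bound gives $\mathbb P(N^*(I)<M)\le1/8$. Consequently $\mathbb E\,\delta(I)\ge3M/8-M/8$. Summing over the intervals gives average regret at least $cM^2Tu\bar x/p$.

The larger of the two bounds is at least $c\Psi$. ∎

### B. Guarded INF Algorithm and AoI Regret Upper Bound

The scheduler works in batches. In odd slots it runs a restarted bandit learner. In even slots, called *guard slots*, it uses an *anchor* channel sampled from the learner's choices in the previous batch. A credit counter monitors the anchor. If the credit runs out, the guard tries random channels, each under the same counter.

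The learner is INF [11] in its mirror-descent form [12]. Sampling a past choice is the usual online-to-batch conversion. Counters that retain an arm while it performs well appear in finite-memory and streaming bandits [13], [14]. What is new here is the combination of these devices and its AoI analysis.

Set
$$\epsilon_j=\max\{\epsilon,2^{1-j}\},\qquad b_j=\Big\lceil\frac{72K}{p\epsilon_j^2}\Big\rceil,\qquad W_j=8\Big(K+\ln\frac1{\epsilon_j}\Big).$$
Batch $B_j$ consists of the next $2b_j$ slots. The last batch is truncated at $T$.

---

**Algorithm 1** Guarded INF

**Input:** $K,T,V,p$. **Output:** a source and a channel in each slot.

Always select the source by Max Age. In batch $j=1,2,\dots$:

1. Set $w=(1/K,\dots,1/K)$ and $\eta=\epsilon_j/(2\sqrt K)$.
2. Let the anchor $a_j$ be the channel used in a uniformly random odd slot of $B_{j-1}$, with $a_1=1$. Set the guard channel to $a_j$ and the credit to $Z=W_j$.
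3. In each odd slot $t$:
   - Draw $A_t$ from the distribution $\theta_k=(1-\epsilon_j/2)w_k+\epsilon_j/(2K)$, and observe $Y_t$.
   - Put $\hat Y_k=Y_t\,\mathbb I\{A_t=k\}/\theta_k$.
   - Update $w_k\leftarrow(w_k^{-1/2}-\eta\hat Y_k+\nu)^{-2}$, where $\nu\ge0$ makes the weights sum to one.
4. In each even slot $t$:
   - If $Z\le0$, draw a new guard channel uniformly at random and set $Z=1$.
   - Transmit on the guard channel and update $Z\leftarrow\min\{W_j,\ Z+Y_t-p/4\}$.

---

**Theorem 2.** *Under Assumption 1, for all $M\ge1$, $K\ge2$ and $T\ge1$, Guarded INF has AoI regret at most $C\Psi$. Hence, for $p\le1/2$ and $T\ge M/p$, the minimax AoI regret lies between $c\Psi$ and $C\Psi$.*

The algorithm does not need to know $q$. The proof separates intervals in which the guard often uses a poor channel from all other intervals. Intervals of the first kind are controlled by the speed of the search. In those of the second kind, the guard delivers packets whatever the learner does, which avoids a factor $\log T$.

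A *session* is the sequence of guard slots from one assignment of the guard channel until its credit is exhausted or the batch ends. A session begun in step 4 is a *probe*. Let $W=8(K+\ln(1/\epsilon))$. The parameters satisfy $W_j\le W$ and
$$b_j\le b_{j+1}\le4b_j,\qquad W_j+1\le\frac{pb_j}8,\qquad(1+pb_j)e^{-W_j}\le\frac{\epsilon_j^4}{10}. \tag{3}$$

Call a batch *initial* if $\epsilon_j>\epsilon$. The lengths of the initial batches grow geometrically, and there are at most $1+p\epsilon^2T/K$ other batches. Using $\epsilon^3\le x$ and (1), we obtain
$$\sum_j\epsilon_j\le C\Big(1+\frac Vp\Big),\qquad\text{and}\qquad\sum_j\epsilon_jb_j\le C\epsilon T\ \text{ if }\epsilon<1. \tag{4}$$

Let $\mathcal L$ be the $\sigma$-field generated by all randomness in odd slots and all anchor draws. The learner ignores the guard slots. Therefore $\mathcal L$ is independent of the even-slot variables $U_t$ and of the guard's uniform draws. Below, "the past" always includes all of $\mathcal L$.

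### C. Properties of the Learner and the Guard

Let $B_j^+=B_{j-1}\cup B_j\cup B_{j+1}$, omitting batches that do not exist. Let $\lambda_j\ge p$ be the minimum of $\mu^*$ on $B_j^+$, and let $v_j$ be the variation within $B_j^+$. Then $\sum_jv_j\le3V$. On $B_j^+$ we have $\mu^*\le\lambda_j+v_j$, and each gap $g_k(t)=\mu^*(t)-\mu_k(t)$ changes by at most $2v_j$.

Call $a_j$ *sound* if its rate is at least $p/2$ throughout $B_j$.

**Lemma 2.** *For every batch $j$,*
$$\mathbb E\sum_{t\in B_j\text{ odd}}g_{A_t}(t)\le Cb_j(\epsilon_j\lambda_j+v_j),$$
$$\mathbb E\max_{t\in B_j}g_{a_j}(t)\le C(\epsilon_j\lambda_j+v_j),\qquad\mathbb P(a_j\text{ is unsound})\le C\Big(\epsilon_j+\frac{v_j}{\lambda_j}\Big).$$

*Proof.* We first give the standard mirror-descent calculation for a batch $i$. The Bregman divergence of $-2\sum_k\sqrt{w_k}$ is
$$d(a,w)=\sum_k(\sqrt{a_k}-\sqrt{w_k})^2/\sqrt{w_k}.$$
Since $\theta_k\ge w_k/2+\epsilon_i/(2K)\ge\sqrt{w_k\epsilon_i/K}$, we have $z_k:=\eta\sqrt{w_k}\,\hat Y_k\le1/2$.

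The updated vector $w'$ is the Bregman projection onto the simplex of $\tilde w_k=w_k/(1-z_k)^2$. For every probability vector $a$, the three-point identity and the projection inequality give
$$\eta\langle a-w,\hat Y\rangle\le d(a,w)-d(a,w')+d(w,\tilde w),$$
where
$$d(w,\tilde w)=\sum_k\frac{\sqrt{w_k}\,z_k^2}{1-z_k}\le2\eta^2\sum_kw_k^{3/2}\hat Y_k^2 .$$
Given the learner's earlier observations, $\hat Y_k$ has mean $\mu_k(t)$ and second moment at most $2\mu^*(t)/w_k$. The initial divergence is at most $2\sqrt K$. Replacing $w$ by $\theta$ costs at most $\epsilon_i\mu^*(t)/2$ per slot. Summing, for every fixed channel $k$,
$$\mathbb E\sum_{t\in B_i\text{ odd}}(\mu_k(t)-\mu_{A_t}(t))\le\frac{4K}{\epsilon_i}+3\epsilon_i\sum_{t\in B_i\text{ odd}}\mu^*(t). \tag{5}$$

Take $i\in\{j-1,j\}$, and let $k$ be a best channel at the start of $B_i$. Its gap stays at most $2v_j$. Also $K/\epsilon_i\le\epsilon_ipb_i$ and $\epsilon_i\le2\epsilon_j$. Hence the expected sum of the learner's gaps in $B_i$ is at most $Cb_i(\epsilon_j\lambda_j+v_j)$.

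The case $i=j$ is the first claim. The case $i=j-1$, divided by $b_{j-1}$ and increased by $2v_j$, gives the second. For $j=1$ the second claim is immediate from $\epsilon_1=1$. An unsound anchor has gap at least $\lambda_j/2$ in some slot, so Markov's inequality gives the third claim. ∎

**Lemma 3.** *Suppose a session in batch $j$ has credit $z>0$, and its channel has rate at least $p/2$ in the next $r$ guard slots of that batch. Given the past, the credit is exhausted in these slots with probability at most $e^{-z}+pb_je^{-W_j}$.*

*Proof.* Let $Z'$ be the credit after one update. If $Z\le W_j-1$, the cap is inactive, and
$$\mathbb E\,e^{-Z'}\le e^{-Z}\exp\big(p/4-(1-e^{-1})p/2\big)\le e^{-Z}.$$
Otherwise $Z'\ge Z-p/4$ gives
$$e^{-Z'}-e^{-Z}\le e^{1-W_j}(e^{p/4}-1)\le pe^{-W_j}.$$
Since $e^{-Z}\ge1$ at exhaustion and $r\le b_j$, optional stopping proves the claim. ∎

By (3), the credit of a sound anchor is exhausted with probability at most $\epsilon_j^4$, given $\mathcal L$.

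For the analysis, divide each batch greedily into maximal *segments* of internal variation at most $p/16$. Batch $j$ has at most $1+16v_j/p$ segments. The *leader* of a segment is a fixed best channel in its first slot. Its rate exceeds $p/2$ throughout the segment. Lemma 3 and (3) give the following fact.

> **(F)** Given the past, a new probe has probability at least $1/(2K)$ of choosing the leader of its segment and keeping positive credit to the end of that segment.

A channel is *weak* in a segment if its rate is below $p/16$ somewhere in the segment. Its rate is then at most $p/8$ throughout the segment. A guard slot is *weak* if it uses such a channel. Let $\beta$ be the expected number of weak slots.

**Lemma 4.** $\beta\le CT\min\{1,xW/K\}$.

*Proof.* On a weak channel, the credit falls by at least $p/8$ per guard slot in expectation, and it always exceeds $-1$. By optional stopping, a session holding credit $z$ contributes at most $8(z+1)/p$ further weak slots to its current segment in expectation.

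By (F), after any stopping time the expected number of probes starting in a given segment is at most $2K$. The conditional expected number of remaining weak slots in that segment is thus at most $8(W+1)/p+32K/p\le CW/p$.

A batch has no weak slot unless its anchor is unsound or has exhausted its credit. By Lemmas 2 and 3, this occurs with probability at most $\min\{1,C(\epsilon_j+v_j/p)\}$. Apply the preceding bound from the time at which it occurs. With (4), this gives
$$\beta\le\frac{CW}p\sum_j\min\Big\{1,\epsilon_j+\frac{v_j}p\Big\}\Big(1+\frac{16v_j}p\Big)\le\frac{CW}p\Big(1+\frac Vp\Big)=\frac{CTxW}K .$$
Also $\beta\le T$. ∎

For an interval $J$, let $s(J)$ be the number of segments meeting $J$, minus one. The next lemma bounds the recovery time from any state of the guard.

**Lemma 5.** *Let $J$ be an interval with $n\ge1$ guard slots. Given the past before $J$, the probability that $N(J)<M$ is at most*
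$$C\min\Big\{e^{-cqn/M},\ \ e^{-cpn/(MK+W)},\ \ e^{-cpn/(M+W)}+e^{-c(pn)^2/(MKs(J))}\Big\},$$
*where the last exponential is zero if $s(J)=0$.*

*Proof.* Every guard slot succeeds with conditional probability at least $q$. Thus $\mathbb E\,e^{-N(J)/M}\le e^{-qn/(2M)}$, and Markov's inequality gives the first bound. The other two are trivial if $pn<48(M+W)$, so assume $pn\ge48(M+W)$.

*Few successes force many probes.* Consider the part of a session lying in $J$. Suppose it has initial credit $z$, length $n'$ and $N'$ successes. Its final credit exceeds $-1$, so $pn'/4\le z+N'+1$.

Let $L$ be the number of probes starting in $J$. Each batch meeting $J$ contributes at most one other session part. All but two of these batches are untruncated and lie inside $J$. Summing over the parts and using (3),
$$pn/4\le N(J)+2L+2(W+1)+pn/8 .$$
Hence $N(J)<M$ implies $L\ge pn/32$.

A probe cannot exhaust its credit in fewer than $4/p$ guard slots. Call a probe starting in $J$ *full* if, counting from its first slot, at least $\lceil1/p\rceil$ guard slots remain in the intersection of its batch with $J$. Each batch has at most one probe starting in $J$ that is not full. At most $2+pn/144\le pn/64$ batches meet $J$. So $N(J)<M$ forces at least $pn/64$ full probes.

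*The yield of a full probe.* Let $r$ count the guard slots from the probe's start to the end of the intersection of its segment with $J$. Put
$$y=\min\{M,\max\{1,pr/4-1\}\},$$
which is determined by the starting slot. We claim that the probe produces at least $y$ successes in $J$ with conditional probability at least $1/(2K)$.

Let $\sigma_k$ be the sum of the rates of channel $k$ over the probe's first $\lceil1/p\rceil$ slots. Then $\sum_k\sigma_k\ge1$, so at least one success occurs with probability at least
$$\frac1K\sum_k(1-e^{-\sigma_k})\ge\frac{1-e^{-1}}K .$$
Also, on the event in (F), positive credit after $r$ slots requires more than $pr/4-1$ successes. These two facts prove the claim.

If $G$ is the probe's number of successes in $J$, its conditional Laplace transform therefore satisfies
$$\mathbb E\,e^{-G/M}\le1-\frac{1-e^{-y/M}}{2K}\le e^{-y/(4KM)}.$$
Let $X$ be the sum of $y$ over the full probes. Conditioning successively at their starts gives
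$$\mathbb E\exp\Big(\frac X{4KM}-\frac{N(J)}M\Big)\le1. \tag{6}$$

*Many probes force large $X$.* In each segment, rank the full probes backwards in time, starting from 1. The probe of rank $i$ has $r\ge4(i-1)/p$, and hence $y\ge\min\{M,i/3\}$.

Write $s=s(J)$. At most $pn/128$ full probes have rank at most $pn/(128(s+1))$. On $\{N(J)<M\}$, at least $pn/128$ have larger rank, so
$$X\ge X_0:=\frac{pn}{128}\max\Big\{1,\min\Big\{M,\frac{pn}{384(s+1)}\Big\}\Big\}.$$
By (6), the event has probability at most $e^{1-X_0/(4KM)}$.

The second bound follows from $X_0\ge pn/128$. For the third, use $K\le W$, together with $s+1\le2s$ when $s\ge1$ and $pn/384\ge M/8$ when $s=0$. ∎

To sum the last exponential without a logarithmic loss, we use a Vitali covering argument. Let $S=s([1,T])$.

**Lemma 6.** *For every $A>0$, we have $\sum_{I:\,s(I)\ge1}e^{-|I|^2/(As(I))}\le2AS$.*

*Proof.* Fix $z>0$ and consider the intervals with $|I|^2\le zAs(I)$. Select a disjoint subfamily greedily, in order of decreasing length. Every interval of the family meets a selected interval $I_0$ that is at least as long. Each $I_0$ accounts for at most $2|I_0|^2$ intervals in this way. The family therefore has at most $2zA\sum_{I_0}s(I_0)\le2zAS$ members. Integrate this bound against $e^{-z}\,dz$. ∎

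### D. Proof of Theorem 2

For an interval $I$ of length $m$, let $I'$ be its first $\lfloor m/2\rfloor$ slots and let $I''$ be the rest. If $m\ge4$, each part contains at least $m/8$ guard slots. Call $I$ *degraded* if $m\ge4$ and $I'$ contains at least $m/16$ weak slots. By Lemma 1 the regret equals $R_1+R_2$, where
$$R_1=\sum_I\mathbb E[\delta(I);\,I\text{ degraded}],\qquad R_2=\sum_I\mathbb E[\delta(I);\,I\text{ not degraded}].$$

*Step 1: degraded intervals.* Each slot lies in at most $m$ intervals of length $m$, so
$$\sum_{|I|=m}\mathbb P(I\text{ degraded})\le16\beta .$$
Whether $I$ is degraded is known before $I''$, and $\delta(I)\le M\,\mathbb I\{N(I'')<M\}$. Apply Lemma 5 to $I''$ and sum over $m\le T$. The trivial probability bound and the first two bounds of the lemma give
$$R_1\le\frac{CM^2T}p\cdot\frac\beta T\min\Big\{\frac{pT}M,\ \frac pq,\ K+\frac WM\Big\}. \tag{7}$$
The third bound, with $s(I'')\le s(I)$ and Lemma 6 for $A=CMK/p^2$, gives
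$$R_1\le CM\beta(M+W)/p+CM^2KS/p^2 .$$

There are at most $Cp\epsilon T/K$ boundaries between batches. For $\epsilon<1$ this follows from (4) and $\epsilon_jb_j\ge K/p$. For $\epsilon=1$ it follows from $b_j\ge K/p$. There are at most $48V/p$ other segment boundaries. Hence $KS/(pT)\le C(\epsilon+x)$, and
$$R_1\le\frac{CM^2T}p\Big[\frac\beta T\Big(1+\frac WM\Big)+\epsilon+x\Big]. \tag{8}$$

Suppose first that $\ln(1/\epsilon)\le K$. Then $W\le16K$, and Lemma 4 gives $\beta/T\le C\bar x$. Since $\bar x\le2\epsilon$ and $x\le\bar x(1+x)$, the bracket in (8) is at most $C[\epsilon+\bar x(K/M+x)]$. The smaller of (7) and (8) is therefore at most $C\Psi$.

Suppose instead that $\ln(1/\epsilon)>K$. Then $W\le16\ln(1/\epsilon)$, and $x\le2\epsilon^2$ by (1). The bracket in (8) is at most $C(xW^2+\epsilon)\le C\epsilon$.

In both cases, $R_1\le C\Psi$.

*Step 2: successes in the other intervals.* Let $E_I$ be the event that $I$ is not degraded and $N(I)<M$. For $t\in I$, let $\mathcal H_t$ be the $\sigma$-field generated by $\mathcal L$ and $U_t$. We claim that
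$$\mathbb P(E_I\mid\mathcal H_t)\le Ce^{-cpm/M}. \tag{9}$$
This is trivial for $m<4$. Otherwise, let $n'$ count the guard slots of $I'\setminus\{t\}$ that are not weak. Given $\mathcal H_t$, the past and the selected channel, each such slot succeeds with probability at least $p/16$. Successive conditioning gives
$$\mathbb E\big[\exp\big(pn'/(32M)-N(I)/M\big)\,\big|\,\mathcal H_t\big]\le1 .$$
On $E_I$ we have $n'\ge m/16-1$ and $N(I)<M$, which proves (9).

If $\epsilon=1$, then $R_2\le M\sum_I\mathbb P(E_I)\le CM^2T/p$, and the proof is complete. Assume from now on that $\epsilon<1$.

*Step 3: the cost of one missed success.* Let $N_t^*$ count the oracle's successes in the guard slots of $I\setminus\{t\}$. Considering separately $N^*(I)\le M$ and $N^*(I)>M$ shows that $\delta(I)\le M(N^*(I)-N(I))/N^*(I)$ whenever $N^*(I)>0$. Also $\delta(I)=0$ unless $N(I)<M$. Hence
$$\delta(I)\,\mathbb I\{I\text{ not degraded}\}\le M\,\mathbb I\{E_I\}\sum_{t\in I}\frac{Y_t^*-Y_t}{1+N_t^*}. \tag{10}$$

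Let $\Lambda(I)$ be the sum of $\mu^*$ over the guard slots of $I$. The variable $N_t^*$ is independent of $\mathcal H_t$. It is a sum of independent Bernoulli variables with total mean at least $\Lambda(I)-1$. Splitting at half its mean and using a Chernoff bound gives
$$\mathbb E(1+N_t^*)^{-2}\le C(1+\Lambda(I))^{-2}. \tag{11}$$

Fix $t\in B_j$. If $t$ is odd, put $D_t=Y_t^*-Y_t$ and $F_t=\emptyset$. If $t$ is even, put
$$D_t=\mathbb I\{\mu_{a_j}(t)<U_t\le\mu^*(t)\}+Y_t^*\,\mathbb I\{a_j\text{ unsound}\},$$
and let $F_t$ be the event that $a_j$ is sound but exhausted its credit before $t$. In both cases,
$$Y_t^*-Y_t\le D_t+Y_t^*\,\mathbb I\{F_t\}.$$
The variables $D_t$ and $Y_t^*$ are $\mathcal H_t$-measurable. For even $t$ the event $F_t$ does not depend on $U_t$, so $\mathbb P(F_t\mid\mathcal H_t)\le\epsilon_j^4$.

Apply Hölder's inequality given $\mathcal H_t$, with exponent 2 for $(1+N_t^*)^{-1}$ and exponent 4 for each indicator. By (9)–(11),
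$$R_2\le CM\sum_{m=1}^Te^{-cpm/M}\sum_{|I|=m}\frac{\rho(I)}{1+\Lambda(I)}, \tag{12}$$
where $\rho_t=\mathbb ED_t+\epsilon_j\mu^*(t)$ for $t\in B_j$, and $\rho(I)=\sum_{t\in I}\rho_t$.

*Step 4: summation.* We show that the inner sum in (12) is at most $C\epsilon T$.

Lemma 2 gives $\rho(B_j)\le Cb_j(\epsilon_j\lambda_j+v_j)$. For the unsound-anchor term, this uses
$$\mu^*(t)\,\mathbb P(a_j\text{ unsound})\le\lambda_j\,\mathbb P(a_j\text{ unsound})+v_j .$$
Splitting proportionally within each batch, write $\rho=\rho'+\rho''$ with nonnegative parts such that
$$\rho'(B_j)\le C\epsilon_j\lambda_jb_j,\qquad\rho''(B_j)\le Cb_jv_j .$$

By (1), $\rho''([1,T])\le CKV/(p\epsilon^2)\le Cp\epsilon T$. We have $1+\Lambda(I)\ge pm/2$, and each slot lies in at most $m$ intervals of length $m$. So $\rho''$ contributes at most $C\epsilon T$.

For $\rho'$, we sum $\rho'(I\cap B_j)/(1+\Lambda(I))$ over the pairs $(I,j)$ with $I\cap B_j\ne\emptyset$. There are two types.

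(i) If $I\subseteq B_j^+$, then $1+\Lambda(I)\ge\lambda_jm/2$. For fixed $j$, these pairs contribute at most $C\epsilon_jb_j$.

(ii) Otherwise $I$ contains an untruncated neighbor of $B_j$, which has at least $b_j/4$ guard slots. Thus
$$\rho'(B_j)\le C\epsilon_j\Lambda(I\cap B_j^+).$$
Each slot lies in at most three of the sets $B_j^+$. Hence the batches with $\epsilon_j=\epsilon$ together contribute at most $C\epsilon$ for each $I$. An initial batch ends by slot $Cb_j$, so it meets at most $Cb_j$ intervals of length $m$. It therefore contributes at most $C\epsilon_jb_j$.

By (4), the total is at most $C\epsilon T$. Substituting in (12) gives $R_2\le CM^2T\epsilon/p$. Together with Step 1, this proves the theorem. ∎

## IV. CONSEQUENCES FOR SINGLE-SOURCE AND MULTI-SOURCE SYSTEMS

### A. Minimax Rates with and without Outages

**Corollary 1.** *Let $p\le1/2$, $T\ge M/p$ and $p\le V\le p^2T/K$. Up to universal constant factors, the minimax AoI regret is*
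$$\frac{M^2(KV)^{1/3}T^{2/3}}{p^{5/3}}\quad\text{if }q=p,\qquad\qquad\frac{M^2(KV)^{1/3}T^{2/3}}{p^{5/3}}+\frac{MK^2V}{p^3}\quad\text{if }q=0 .$$

*Proof.* Here $pT\ge K$, $\epsilon^3=KV/(p^2T)$ and $\epsilon^3\le\bar x\le x\le2\epsilon^3$. If $q=p$, then $u\le1$. If $q=0$, then $K/M\le u\le K/M+2$. Apply Theorems 1 and 2. ∎

For fixed $M$, $K$ and $p\le 1/2$, this range contains the budgets $V=T^\alpha/K$, $0<\alpha<1$, of [1] for all large $T$. The outage term exceeds the first term exactly when $KV/(p^2T)>(M/K)^{3/2}$. In this range, outages therefore do not change the order of the regret when $M\ge K$.

**Remark.** If every rate is at least $q>0$, the logarithmic factors can be removed without knowing $p$ or $q$. Compute $\epsilon$ with $p=1$. Use Max Age with two independent copies of the learner, one on the odd slots and one on the even slots. Each has parameter $\epsilon$ and restarts after $\lceil K/\epsilon^2\rceil$ of its own slots.

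By (5) and (1), $\sum_t\mathbb E(Y_t^*-Y_t)\le C\epsilon T$, a bound that is trivial when $\epsilon=1$. The variable $Y_t^*-Y_t$ is independent of the variables $U_{t'}$ of the opposite parity, and $U_{t'}\le q$ guarantees a success. Since $\delta(I)\le(N^*(I)-N(I))\,\mathbb I\{N(I)<M\}$, we get
$$\mathbb E\,\delta(I)\le Ce^{-cq|I|/M}\sum_{t\in I}\mathbb E(Y_t^*-Y_t).$$
Summing over $I$ bounds the regret by $CM^2q^{-2}\big(\sqrt{KT}+(KV)^{1/3}T^{2/3}\big)$.

### B. REXP3 under Outages

REXP3 resets its weights to one every $\Delta$ slots. It selects channel $k$ with probability $\theta_k=(1-\gamma)w_k/\sum_iw_i+\gamma/K$. After a success on channel $k$, it multiplies $w_k$ by $e^{\gamma/(K\theta_k)}$. The tuning in [1] is
$$\Delta=\lceil(K\log K)^{1/3}(T/V)^{2/3}\rceil,\qquad\gamma=\min\Big\{1,\sqrt{\tfrac{K\log K}{(e-1)\Delta}}\Big\}.$$
For this algorithm, the positive floor cannot be dropped.

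**Theorem 3.** *Let $M=1$, $K=2$, $q=0$ and $V=T^\alpha/2$, with fixed $\alpha\in(0,1)$ and $p\in(0,1]$. For all large $T$, there are rates satisfying Assumption 1 on which REXP3 has AoI regret at least $cT$. Guarded INF has regret $O(T^{(2+\alpha)/3})$ on the whole class.*

*Proof.* The second claim follows from Theorem 2. For the first, let the rates be $(1,0)$, except in the second half of each of the first $\lfloor V/2\rfloor$ REXP3 batches, where they are $(0,1)$. The variation is at most $V$. These batches fit in the horizon because $V\Delta=o(T)$. The oracle always has age one.

Fix one of these batches and let $Q=\ln(w_1/w_2)$. In the first half, channel 1 is chosen with conditional probability at least $1/2$, and each such choice raises $Q$ by at least $\gamma/2$. So $Q\ge\gamma\Delta/10$ at the midpoint with probability $1-o(1)$. Condition on this event.

In the second half, each success lowers $Q$ by at most one. Until $n=\lfloor\gamma\Delta/20\rfloor$ successes have occurred, we have $\theta_2\le e^{-\gamma\Delta/20}+\gamma/2\le\gamma$ for large $T$. Apply Markov's inequality to the success count stopped at $n$. It shows that the first $\lfloor\Delta/50\rfloor$ slots of this half contain $n$ successes with probability at most $2/5+o(1)$.

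Hence, with unconditional probability at least $1/2$, these slots contain at least $\Delta/100$ failures in at most $n$ runs. By Cauchy–Schwarz, their excess age is at least
$$\frac{(\Delta/100)^2}{2n}\ge c\Delta^{3/2}\ge\frac{cT}V .$$
Summing over the $\lfloor V/2\rfloor$ batches proves the claim. ∎

## V. CONCLUSION

For single-source and decoupled multi-source systems with $p\le1/2$ and $T\ge M/p$, the minimax AoI regret under drifting channels is $\Psi$ up to universal constants. It consists of an estimation cost and a search cost, and neither contains a logarithmic factor. Guarded INF attains both, even when all channels but one are blocked. The algorithm uses $T$, $V$ and $p$. We leave open whether the same bound is attainable without them, and what the sharp rate is when sources are coupled to channels.

## REFERENCES

[1] X. Wang, J. Zhang, X. Cheng, and Y. Zhao, "Regret of age of information bandits for single and multiple sources under non-stationary channels," conference version of [2].

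[2] X. Wang, J. Zhang, X. Cheng, and Y. Zhao, "Regret for age-of-information scheduling under non-stationary channels," arXiv:2611.39560, 2026.

[3] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, no. 6, 2018.

[4] S. Fatale, K. Bhandari, U. Narula, S. Moharir, and M. K. Hanawal, "Regret of age-of-information bandits," *IEEE Trans. Commun.*, vol. 70, no. 1, pp. 87–100; arXiv:2001.09317.

[5] E. U. Atay, I. Kadota, and E. Modiano, "Aging wireless bandits: Regret analysis and order-optimal learning algorithm," in *Proc. WiOpt*, 2021.

[6] Z. Song, T. Yang, X. Wu, H. Feng, and B. Hu, "Regret of age-of-information bandits in nonstationary wireless networks," *IEEE Wireless Commun. Lett.*, vol. 11, no. 11, 2022.

[7] O. Besbes, Y. Gur, and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," in *Proc. NeurIPS*, 2014.

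[8] C.-Y. Wei, Y.-T. Hong, and C.-J. Lu, "Tracking the best expert in non-stationary stochastic environments," in *Proc. NeurIPS*, 2016.

[9] X. Zhang, "Variance-aware non-stationary bandits: All-budget regret bounds and adaptation costs," arXiv:2610.26116, 2026.

[10] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, 2002.

[11] J.-Y. Audibert and S. Bubeck, "Regret bounds and minimax policies under partial monitoring," *J. Mach. Learn. Res.*, vol. 11, pp. 2785–2836, 2010.

[12] J.-Y. Audibert, S. Bubeck, and G. Lugosi, "Minimax policies for combinatorial prediction games," in *Proc. COLT*, 2011.

[13] T. M. Cover and M. E. Hellman, "The two-armed-bandit problem with time-invariant finite memory," *IEEE Trans. Inf. Theory*, vol. 16, no. 2, 1970.

[14] S. Assadi and C. Wang, "Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits," arXiv:2004.04666, 2020.
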